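# Locally Fair PageRank on Undirected Networks: Sharp Degree Threshold and Exact Amplification Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an undirected network, the normalized PageRank of a node never exceeds its degree. We ask whether degree still controls the score under Locally Fair PageRank (LFPR), for two groups whose target shares equal their population shares. For the Uniform variant it does, up to a constant. For the Neighborhood variant, we consider networks in which every node has neighbors in both groups and the odds of a same-group neighbor vary by at most a given factor within each group. We find an explicit threshold in these factors. Below it, scores are at most a constant times the degree. Above it, the worst score-to-degree ratio on at most $n$ nodes is $n^{\tau+o(1)}$, where $\tau>0$ is given exactly by a variational formula over $4\times4$ matrices. This exponent is approached on regular graphs, where PageRank and the mean-field estimate of LFPR are both uniform. We also determine the heaviest possible tail of the ratio, and show that the threshold separates a constant from a logarithmic number of refinement steps.

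## I. Introduction

Graph-based rankings decide which people and items become visible in a network, and they can pass structural imbalances on to sensitive groups. Locally Fair PageRank [1] addresses this by requiring each node to divide its outgoing score between the groups in prescribed proportions. The Neighborhood variant, LFPR$_N$, does so within each neighborhood. The Uniform variant, LFPR$_U$, spreads a residual over a whole group.

Kumar, Dixit and Saxena [2] approximate both variants by affine functions of degree and improve the estimate with one propagation step. They report close agreement on real networks, two of which are undirected. For ordinary PageRank, undirected networks admit a worst-case guarantee: $n\,p(v)\le d(v)$ at every node [3].

This paper asks whether that guarantee survives local fairness and, if it does not, by exactly how much it can fail. Throughout, the target shares equal the population shares. The results for LFPR$_N$ concern networks with mixed neighborhoods and bounded within-group variation of homophily, as defined in Section IV. Our contributions are as follows.

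- We give a closed-form threshold below which LFPR$_N$ is bounded by a constant times the degree. The constant does not depend on how homophilous the groups are.
- We determine the exact worst-case exponent $\tau$ above the threshold, with matching constructions on regular graphs.
- We prove that LFPR$_U$ obeys a degree bound on every undirected network without isolated nodes.
- We show that $1/\tau$ is the heaviest possible tail exponent of the score-to-degree ratio. Above the threshold, the mean-field estimate can need order $\log n$ refinement steps.

## II. Related Work

Tsioutsiouliklis et al. [1] introduced LFPR and proved its group-level fairness. The estimates in [2] follow the mean-field method of Fortunato et al. [4] and assume uncorrelated degree classes. Our results are worst-case, so they do not conflict with that analysis.

Henning, van der Hofstad and Litvak [3] proved the degree bound for PageRank and extended it to directed networks with a suitably bounded ratio of in- to out-degree. Borgs et al. [5] used it to find group-dependent PageRank tails in undirected preferential attachment models. These are the closest results, and both leave the random walk unchanged. Our two constant-factor bounds adapt the argument of [3].

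On directed graphs, the product of the continuation probability and the maximum in-degree gives a threshold for local PageRank estimation [6]. Coupling undirected layers is also known to destroy reversibility [7]. The additional difficulty here is that an edge carrying score toward a node also carries score back. Determining $\tau$ requires the exact cost of this backflow. Our tools include the classical Schur test, Sion's minimax theorem [8], and Kingman's log-convexity of the spectral radius [9]. Table I compares the results.

**Table I. Degree-based results for PageRank and LFPR.**

| Work | Ranking | Setting | Conclusion |
|---|---|---|---|
| [3] | PageRank | Undirected, worst case | Degree bound |
| [5] | PageRank | Multi-type attachment | Tail exponents |
| [2] | LFPR | Uncorrelated classes | Mean-field estimate |
| This work | LFPR | Undirected, worst case | Threshold and exact exponent |

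## III. Preliminaries

### A. The PageRank Algorithm

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, none of them isolated. It need not be connected. Let $\gamma\in(0,1)$ be the teleportation probability and put $\beta=1-\gamma$. PageRank is the stationary distribution of the walk that moves to a uniform neighbor with probability $\beta$ and otherwise to a uniform node. On a regular graph it is uniform.

### B. Locally Fair PageRank Algorithms

The nodes form two groups $R$ and $B$, with target shares $\alpha_R=\phi$ and $\alpha_B=1-\phi$. As in the experiments of [2], we take $\phi=|R|/n$. We write $g(v)$ for the group of $v$, $\bar g$ for the group other than $g$, and $d_g(v)$ for the number of neighbors of $v$ in $g$. The *cross-degree* $d_\times(v)\le d(v)$ counts the neighbors of $v$ outside its own group.

Suppose that every node has neighbors in both groups. The normalized LFPR$_N$ vector $X=np_N$ is then the row vector

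$$X=\gamma\mathbf 1+\beta XP=\gamma\sum_{k\ge0}\beta^k\mathbf 1P^k,\qquad P(u,v)=\frac{\alpha_{g(v)}}{d_{g(v)}(u)}\mathbf 1_{u\sim v}. \tag{1}$$

The mean-field estimate of [2] is $\hat X(v)=\gamma+\beta d(v)/\bar d_{g(v)}$, where $\bar d_g$ is the average degree in $g$. On a regular graph, $\hat X=\mathbf 1$.

Under LFPR$_U$, node $u$ sends each neighbor the fraction $1/\max_g(d_g(u)/\alpha_g)$ of its propagated score. Whatever is missing from the share $\alpha_g$ is spread uniformly over $g$.

## IV. Problem Formulation

Fix $\gamma$, a rational $\phi\in(0,1)$, and *spreads* $K_R,K_B\ge1$. The *homophily odds* of $v$ are $d_{g(v)}(v)/d_\times(v)$. Let $\mathcal G$ be the class of graphs in which

- $|R|=\phi n$,
- every node has neighbors in both groups, and
- the odds of any two nodes of group $g$ differ by a factor of at most $K_g$.

If $\ell_g$ denotes the smallest odds in $g$, then each $v\in g$ satisfies

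$$d_g(v)=\ell_gK_g^{t(v)}d_\times(v)\quad\text{for some }t(v)\in[0,1]. \tag{2}$$

The levels $\ell_g$ are unrestricted. The problem is to determine how large $X(v)/d(v)$ can be on $\mathcal G$.

### A. Amplification of LFPR$_N$

The threshold is expressed through

$$J=\prod_{g\in\{R,B\}}\frac{\beta\alpha_g\,\bigl(1+(K_g-1)\beta\alpha_g\bigr)}{1-\beta\alpha_g}. \tag{3}$$

The exponent is expressed through four *types* $i=(g_i,t_i)\in\{R,B\}\times\{0,1\}$, which represent the extreme odds of each group. Write $\alpha_j=\alpha_{g_j}$. Put $\delta_{ij}=K_{g_i}^{t_i}$ if $g_i=g_j$, and $\delta_{ij}=1$ otherwise.

A *mixing pattern* is a nonnegative $4\times4$ matrix $\theta$ with $\theta_{i,(g,0)}+\theta_{i,(g,1)}=1$ for all $i$ and $g$. For $r\in[0,1]$ we always write $s=1-r$. With $\rho$ denoting spectral radius, define

$$M_r(\theta)_{ij}=\alpha_j\,\theta_{ij}^{\,r}\,\theta_{ji}^{\,s}\Bigl(\frac{\delta_{ji}}{\delta_{ij}}\Bigr)^{s},\qquad \Lambda(r)=\sup_{\theta>0}\rho(M_r(\theta)), \tag{4}$$

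$$\tau=\inf\{r\in[0,1]:\beta\Lambda(r)<1\}.$$

**Theorem 1 (Threshold and Exponent).** We have $\tau<1$, and $\tau>0$ if and only if $J>1$.

(a) If $J<1$, then $X(v)\le C\,d_\times(v)$ for every $G\in\mathcal G$ and every node $v$.

(b) For $r\in(\tau,1)$, every $G\in\mathcal G$ satisfies

$$\sum_v d_\times(v)\Bigl(\frac{X(v)}{d_\times(v)}\Bigr)^{1/r}\le Cn,\qquad\text{and hence}\qquad X(v)\le Cn^rd(v). \tag{5}$$

(c) For $r\in(0,\tau)$, there are $\eta>0$ and arbitrarily large $D$ with the following property. For every large integer $Z$, some $D$-regular $G_Z\in\mathcal G$ has $n_Z=\Theta(e^{\eta Z})$ nodes and $\max_vX(v)=\Omega(n_Z^{\,r})$.

The constants $C$ depend only on $\gamma,\phi,K_R,K_B$ and $r$. The implied constants in (c) may also depend on $D$.

Consequently, the largest value of $X(v)/d(v)$ over graphs in $\mathcal G$ with at most $n$ nodes is $n^{\tau+o(1)}$. At $J=1$ the exponent is zero, but we do not claim a constant bound. The proof uses two lemmas, which are given at the end of this subsection.

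**The threshold.** For $\lambda>\max_g\alpha_g$, let

$$f_g(\lambda)=\frac{\alpha_g(\lambda+(K_g-1)\alpha_g)}{\lambda(\lambda-\alpha_g)}.$$

The product $f_Rf_B$ decreases from $\infty$ to $0$, so it equals $1$ at a unique point $\lambda_0$. Its value at $1/\beta$ is $J$. Hence $\beta\lambda_0-1$ has the same sign as $J-1$.

There are positive numbers $y_{g,t}$, for $t\in[0,1]$, such that

$$\lambda_0y_{g,t}=\alpha_g\bigl(K_g^ty_{g,0}+y_{\bar g,1}\bigr). \tag{6}$$

Indeed, the equations at $t=0$ and $t=1$ reduce to $y_{g,0}=\alpha_gy_{\bar g,1}/(\lambda_0-\alpha_g)$ and $y_{g,1}=f_g(\lambda_0)y_{\bar g,1}$. These are consistent by the choice of $\lambda_0$, and (6) then defines the other values. From (6),

$$y_{g,t}\le y_{g,1},\qquad y_{g,t}/K_g^t\le y_{g,0}. \tag{7}$$

Set $Y(v)=d_\times(v)\,y_{g(v),t(v)}$ and let $v\in g$. By (2) and (7), a neighbor in $g$ contributes at most $\alpha_gy_{g,0}/\ell_g$ to $(YP)(v)$. A neighbor in $\bar g$ contributes at most $\alpha_gy_{\bar g,1}$. Summing and applying (6) gives $YP\le\lambda_0Y$. Since $Y$ is comparable to $d_\times$, we obtain entrywise

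$$\mathbf 1P^k\le d_\times P^k\le C\lambda_0^k\,d_\times. \tag{8}$$

If $J<1$, then $\beta\lambda_0<1$, and substituting (8) into (1) proves (a).

The inequalities (7) also give $yM_0(\theta)\le\lambda_0y$ for the vector $y$ indexed by types. Equality holds for the pattern that gives every node only same-group neighbors with $t=0$ and only other-group neighbors with $t=1$. This pattern is a limit of positive patterns, so $\Lambda(0)=\lambda_0$. Also $\Lambda(1)=1$, because $M_1(\theta)$ is stochastic.

The entries of $M_r(\theta)$ are log-affine in $r$. Thus $\rho(M_r)=\lim_k(\mathbf 1M_r^k\mathbf 1^T)^{1/k}$ is log-convex, and so is $\Lambda$. The function $\Lambda$ is lower semicontinuous as a supremum of continuous functions. It is upper semicontinuous because it is finite and convex on $[0,1]$.

It follows that $\beta\Lambda>1$ on $[0,\tau)$ and $\beta\Lambda<1$ on $(\tau,1]$. It also follows that $\tau<1$, and that $\tau>0$ exactly when $J>1$.

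**The upper bound.** Fix $r\in(\tau,1)$ and $\lambda\in(\Lambda(r),1/\beta)$. For a mixing pattern $\theta$ and $w\in\mathbb R^{4\times4}$, define

$$\Phi_i(\theta,w)=\Bigl(\sum_j\theta_{ij}\delta_{ij}e^{-w_{ji}/s}\Bigr)^{s}\Bigl(\sum_j\theta_{ij}\alpha_j^{1/r}\delta_{ij}^{-s/r}e^{w_{ij}/r}\Bigr)^{r}. \tag{9}$$

Lemma 1 supplies a single $w$ with $\Phi_i(\theta,w)\le\lambda$ for all $i$ and $\theta$. We use it to build a norm in which $\beta P$ is a contraction.

For adjacent $u,v$, let $w(u,v)$ be the bilinear interpolation, at $(t(u),t(v))$, of the four entries $w_{ij}$ with $g_i=g(u)$ and $g_j=g(v)$. Put $\omega(u,v)=\ell_g^{\,s}e^{w(u,v)}$ if both nodes lie in $g$, and $\omega(u,v)=e^{w(u,v)}$ otherwise. Define

$$\mathrm{In}(v)=\Bigl(\sum_{u\sim v}\omega(u,v)^{-1/s}\Bigr)^s,\qquad \mathrm{Out}(v)=\Bigl(\sum_{u\sim v}\bigl(\omega(v,u)P(v,u)\bigr)^{1/r}\Bigr)^r,$$

and let $\|x\|=\bigl(\sum_v|\mathrm{Out}(v)x(v)|^{1/r}\bigr)^r$. Hölder's inequality gives

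$$|(xP)(v)|\le\mathrm{In}(v)\Bigl(\sum_{u\sim v}|x(u)\,\omega(u,v)P(u,v)|^{1/r}\Bigr)^r.$$

Multiplying by $\mathrm{Out}(v)$, raising to the power $1/r$, and summing over $v$ yields

$$\|xP\|\le\max_v\bigl(\mathrm{In}(v)\,\mathrm{Out}(v)\bigr)\,\|x\|. \tag{10}$$

Let $v\in g$, and let $\langle\cdot\rangle_{g'}$ denote the average over its neighbors $u$ in group $g'$. By (2),

$$\mathrm{In}(v)=d_\times(v)^{s}\Bigl[K_g^{t(v)}\langle e^{-w(u,v)/s}\rangle_g+\langle e^{-w(u,v)/s}\rangle_{\bar g}\Bigr]^s,$$

$$\mathrm{Out}(v)=d_\times(v)^{-s}\Bigl[\alpha_g^{1/r}K_g^{-t(v)s/r}\langle e^{w(v,u)/r}\rangle_g+\alpha_{\bar g}^{1/r}\langle e^{w(v,u)/r}\rangle_{\bar g}\Bigr]^r.$$

The powers of $d_\times(v)$ cancel in the product. Each bracket is a sum of exponentials of affine functions of $t(v)$. The product is therefore log-convex in $t(v)$ and is bounded by its value at $t(v)=0$ or $t(v)=1$. Let $i$ be the corresponding type.

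Each exponential is also convex in $t(u)$. It is thus at most the average of its two endpoint values with weights $1-t(u)$ and $t(u)$. Taking $\theta_{i,(g',1)}=\langle t(u)\rangle_{g'}$, we obtain

$$\mathrm{In}(v)\,\mathrm{Out}(v)\le\Phi_i(\theta,w)\le\lambda.$$

Now (1) and (10) give $\|X\|\le\gamma\|\mathbf 1\|/(1-\beta\lambda)$. Since $\mathrm{Out}(v)$ lies between constant multiples of $d_\times(v)^{-s}$,

$$\sum_vd_\times(v)^{1-1/r}X(v)^{1/r}\le C\sum_vd_\times(v)^{1-1/r}\le Cn.$$

This proves (b).

**The lower bound.** Fix $r\in(0,\tau)$ and a positive pattern $\theta$ with $\beta\rho(M_r(\theta))>1$. By continuity, we may take $\theta$ rational. After decreasing the spreads slightly if necessary, we may also assume $K_g=k_g^2$ with $k_g\ge1$ rational.

Give type $(g,t)$ degree $D$ and odds

$$(\alpha_g/\alpha_{\bar g})\,k_g^{2t-1}. \tag{11}$$

Let $\Delta_{ij}$ be the resulting number of neighbors that type $i$ has in group $g_j$, and let $c_i$ be its cross-degree. Put

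$$d_{ij}=\theta_{ij}\Delta_{ij},\qquad S_{ij}=d_{ij}/d_{ji},\qquad Q_{ij}=\alpha_j\theta_{ij}.$$

The matrix $Q$ is stochastic, and $S$ does not depend on $D$. Since $\Delta_{ji}/\Delta_{ij}=(c_j/c_i)(\delta_{ji}/\delta_{ij})$, the matrix $(Q_{ij}S_{ij}^{-s})$ is diagonally similar to $M_r(\theta)$.

Choose $\eta>0$ with $\beta e^{-4\eta}\rho(M_r(\theta))>1$. Choose integers $h_{ij}=-h_{ji}$ with $|\eta h_{ij}-\log S_{ij}|\le\eta$. Finally, take any $D\ge1/\eta$ for which all $d_{ij}$ are integers and $e^{-2\eta}d_{ij}-1\ge e^{-3\eta}d_{ij}$. Arbitrarily large $D$ qualify.

For each type $i$ and level $z\in\{0,\dots,Z\}$, create a set $V(i,z)$ of $\lceil De^{\eta z}\rceil$ nodes of type $i$. Its size is at most $De^{\eta(z+1)}$. Add edges as follows.

- Inside $V(i,z)$, place a circulant graph of degree $2\lfloor d_{ii}/2\rfloor$.
- For each unordered pair of sets $V(i,z)$ and $V(j,z')$ with $i\ne j$ and $z'=z+h_{ij}$, place a simple bipartite graph with $\min\{d_{ij}|V(i,z)|,\ d_{ji}|V(j,z')|\}$ edges. Choose it so that the degrees on each side differ by at most one.

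The required number of edges fits because both sets have at least $D$ nodes. A graph minimizing the sum of squared degrees is balanced as required, since otherwise an edge could be moved to a node of smaller degree.

For such a pair, $|V(i,z)|/|V(j,z')|\ge e^{-2\eta}/S_{ij}$. Hence every node of $V(j,z')$ has between $e^{-3\eta}d_{ji}$ and $d_{ji}$ neighbors in $V(i,z)$. The same bounds hold for $i=j$. Lemma 2 completes this graph to a $D$-regular $G_Z\in\mathcal G$ with $\Theta(e^{\eta Z})$ nodes.

Let $x(i,z)\ge\gamma$ be the minimum of $X$ on $V(i,z)$. An edge from type $i$ to type $j$ has transition probability $\alpha_j/\Delta_{ij}$. By (1),

$$x(j,z)\ge\sum_{i:\ 0\le z-h_{ij}\le Z}A_{ij}\,x(i,z-h_{ij}),\qquad A_{ij}=\beta e^{-3\eta}Q_{ij}/S_{ij}. \tag{12}$$

The choice of $h_{ij}$ gives

$$A_{ij}e^{r\eta h_{ij}}\ge\beta e^{-4\eta}Q_{ij}S_{ij}^{-s},\qquad A_{ij}e^{\eta h_{ij}}\le Q_{ij}. \tag{13}$$

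Fix a type $i_0$ and let $h^*=\max|h_{ij}|$. Consider closed walks of length $k$ on the four types, starting at $i_0$, each weighted by the product of its entries $A_{ij}$. Let $N_H$ be the total weight of the walks whose increments $h_{ij}$ sum to $H$.

By the first inequality in (13) and the Perron–Frobenius theorem, $\sum_HN_He^{r\eta H}$ grows exponentially in $k$. The sum has at most $2kh^*+1$ terms. We can therefore fix $k$ and $H$, independently of $Z$, with $N_He^{r\eta H}>1$. The second inequality in (13) gives $N_He^{\eta H}\le1$. Together these force

$$H<0\qquad\text{and}\qquad N_H>e^{r\eta|H|}.$$

Applying (12) $k$ times now gives

$$x(i_0,z-|H|)\ge e^{r\eta|H|}\,x(i_0,z)\qquad\text{for }kh^*\le z\le Z-kh^*.$$

Start at $z=Z-kh^*$ and iterate $\lfloor(Z-2kh^*)/|H|\rfloor$ times. This produces a node of score $\Omega(e^{r\eta Z})$ and proves (c). ∎

**Lemma 1 (Universal Edge Weights).** For $r\in(0,1)$ and $\lambda>\Lambda(r)$, there is a $w$ with $\Phi_i(\theta,w)\le\lambda$ for every type $i$ and every mixing pattern $\theta$.

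*Proof.* First fix $\theta>0$. Let $x$ and $y$ be positive left and right Perron vectors of $M=M_r(\theta)$. Put

$$U_{ij}=\theta_{ji}\delta_{ji}e^{-w_{ij}/s},\qquad W_{ij}=\theta_{ij}\alpha_j^{1/r}\delta_{ij}^{-s/r}e^{w_{ij}/r}.$$

Then $U_{ij}^sW_{ij}^r=M_{ij}$ and $\Phi_i=(\sum_jU_{ji})^s(\sum_jW_{ij})^r$. Choose each $w_{ij}$ so that $U_{ij}=M_{ij}x_iy_j^{-r/s}$. This forces $W_{ij}=M_{ij}x_i^{-s/r}y_j$, and hence

$$\Phi_i=\bigl(\rho(M)x_iy_i^{-r/s}\bigr)^s\bigl(\rho(M)y_ix_i^{-s/r}\bigr)^r=\rho(M)\le\Lambda(r).$$

The function $\Phi_i$ is increasing and homogeneous of degree one in the $i$th row of $\theta$. Compare an arbitrary pattern with the positive pattern $(1-\varepsilon)\theta_{ij}+\varepsilon/2$ and let $\varepsilon\to0$. This gives

$$\inf_w\max_i\Phi_i(\theta,w)\le\Lambda(r)\quad\text{for every }\theta. \tag{14}$$

It remains to choose $w$ independently of $\theta$. Let $\Pi$ be the set of matrices $\pi_{ij}=\nu_i\theta_{ij}$, where $\nu$ is a probability vector and $\theta$ is a mixing pattern. This set is a compact polytope. Define

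$$\Psi(\pi,w)=\sum_i\Phi_i(\pi,w)=\sum_i\nu_i\Phi_i(\theta,w).$$

Each $\Phi_i$ is a weighted geometric mean of linear forms in $\pi$, so $\Psi$ is concave in $\pi$. Each $\Phi_i$ is log-convex in $w$ or identically zero, so $\Psi$ is convex in $w$.

Sion's theorem [8] permits the exchange of maximum and infimum for a continuous concave–convex function on a product of convex sets, one of which is compact. With (14), it gives

$$\inf_w\max_\pi\Psi=\max_\pi\inf_w\Psi\le\Lambda(r).$$

Choose $w$ with $\max_\pi\Psi(\pi,w)\le\lambda$, and let $\nu$ range over the unit vectors. ∎

**Lemma 2 (Regular Completion).** Fix the odds (11), with $k_g\ge1$ rational, and a degree $D$ for which all $\Delta_{ij}$ are integers. Let $G_0$ be a simple graph on $n_0$ typed nodes, none of which exceeds its prescribed number of neighbors in either group. Then $G_0$ is a subgraph of a simple graph on $n=\mathcal O(n_0)$ nodes in which all prescriptions hold exactly and $|R|=\phi n$.

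*Proof.* We use the classical device of joining copies. By (11), either $c_{(g,1)}<\alpha_{\bar g}D<c_{(g,0)}$ or all three numbers are equal. Hence there are positive integers $m_i$, with sum $m$, such that for both groups

$$\sum_{i:g_i=g}m_i=\alpha_gm,\qquad\sum_{i:g_i=g}m_ic_i=\alpha_R\alpha_BDm.$$

Add isolated nodes until type $i$ has $m_in_0$ nodes. The group proportions are now correct, and both groups lack the same number of cross-edge endpoints. Pair these missing endpoints arbitrarily.

Take $2D$ disjoint copies of the graph, indexed modulo $2D$. If $u\in R$ and $v\in B$ were paired $\mu\le D$ times, join copy $a$ of $u$ to copies $a+1,\dots,a+\mu$ of $v$, for every $a$. If $v$ lacks $e\le D$ same-group neighbors, place an $e$-regular graph on its $2D$ copies. No edge is repeated, and all prescriptions are met. ∎

**Remark (One-Group Neighborhoods).** The upper bounds extend to graphs containing nodes whose neighbors all lie in one group, with these nodes ignored when computing the spreads. Give each such node $t(v)=0$. If it has no cross edges, read $d_\times(v)$ as $d(v)/\ell_{g(v)}$. LFPR$_N$ sends its unused share uniformly to the missing group, so $X\le\mathbf 1+\beta XP$. At such a node, the estimates for $YP$ and $\mathrm{In}\cdot\mathrm{Out}$ only lose nonnegative terms. Thus $X\le Cd$ for $J<1$, and $X\le Cn^rd$ for $r>\tau$, where $C$ now also depends on $\ell_R$ and $\ell_B$.

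### B. Amplification of LFPR$_U$

The Uniform variant needs no condition on homophily, because each node treats all of its neighbors alike.

**Theorem 2.** On every undirected graph without isolated nodes and with $\phi=|R|/n$, we have $np_U(v)\le d(v)/\gamma$ for all $v$.

*Proof.* Since $d(u)=\sum_g\alpha_g\cdot d_g(u)/\alpha_g$, node $u$ sends each neighbor a fraction of at most $1/d(u)$. Its residual for group $g$ is at most $\alpha_g$. Teleportation and residuals therefore give a node of $g$ at most $(\gamma+\beta)\alpha_g/|g|=1/n$ in total.

Let $\xi=\max_unp_U(u)/d(u)$. Then $np_U(v)\le1+\beta\xi d(v)$ for every $v$. Hence $\xi\le1+\beta\xi$, that is, $\xi\le1/\gamma$. ∎

## V. Fluctuation Analysis of LFPR$_N$

The exponent $\tau$ also governs how many nodes can be amplified. In particular, LFPR$_N$ can have a polynomial tail when all degrees are equal.

**Theorem 3 (Heaviest Tail).**

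(a) Let $1<q<1/\tau$, where $1/0=\infty$. In every $G\in\mathcal G$, the fraction of nodes with $X(v)\ge x\,d(v)$ is at most $Cx^{-q}$.

(b) Let $q>1/\tau$. For some $D$, there is a sequence of $D$-regular graphs in $\mathcal G$ along which, for every sufficiently large $x$, the fraction of nodes with $X(v)\ge x$ has limit inferior at least $x^{-q}$.

*Proof.* Part (a) follows from (5) with $r=1/q$ and Markov's inequality.

For (b), take the graphs $G_Z$ of Theorem 1(c) for some $r\in(1/q,\tau)$. Form the disjoint union of $\lfloor N/(Z^2n_Z)\rfloor$ copies of each $G_Z$. It belongs to $\mathcal G$ and has at most $2N$ nodes. By (1), its normalized scores are those of the individual copies.

Given a large $x$, some $G_Z$ with $Z=\mathcal O(\log x)$ and $n_Z=\mathcal O(x^{1/r})$ contains a node of score at least $x$. As $N\to\infty$, the fraction of such nodes has limit inferior at least $1/(2Z^2n_Z)$. This exceeds $x^{-q}$ for large $x$. ∎

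Under the uncorrelated assumption of [2], the coefficient of variation within a degree class decays as $d^{-1/2}$. In the worst case, the behavior changes at $\tau=1/2$.

- If $\tau<1/2$, then (5) bounds the average of $(X/d)^2$ uniformly on $\mathcal G$.
- If $\tau>1/2$, choose $r\in(1/2,\tau)$. Each degree class of $G_Z$ holds a fixed fraction of the nodes, so its mean score is bounded. One class has second moment $\Omega(n_Z^{2r-1})$. Its coefficient of variation diverges with $Z$, even for arbitrarily large $D$.

## VI. Local Refinement

Let $X^{(0)}=\hat X$ and $X^{(k+1)}=\gamma\mathbf 1+\beta X^{(k)}P$. The One-Step Refinement of [2] is $X^{(1)}$. The threshold decides whether a fixed number of steps can suffice at every node.

**Theorem 4 (Number of Steps).**

(a) If $J<1$, then $\mathcal O(\log(2/\varepsilon))$ steps give $|X(v)-X^{(k)}(v)|\le\varepsilon d(v)$ for all $G\in\mathcal G$, all $v$, and all $\varepsilon\in(0,1)$.

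(b) If $J>1$, there are regular graphs of fixed degree in $\mathcal G$ on which $\Omega(\log n)$ steps are needed to approximate every score within a factor of two. This order is optimal.

*Proof.* For $v\in g$, equation (2) gives $\bar d_g\ge1+\ell_g$ and $d(v)\le K_g(1+\ell_g)d_\times(v)$. Thus $\hat X(v)\le K_gd_\times(v)$.

If $J<1$, then Theorem 1(a) and (8) give

$$|X-X^{(k)}|=\beta^k|(X-\hat X)P^k|\le C(\beta\lambda_0)^kd_\times,$$

and $\beta\lambda_0<1$.

If $J>1$, then (8) gives $X^{(k)}\le C(\beta\lambda_0)^kd_\times$. On $G_Z$, reaching half of the largest score therefore requires

$$k\ge\frac{r\log n_Z}{\log(\beta\lambda_0)}-\mathcal O(1).$$

Conversely, $\|X-X^{(k)}\|_1\le2n\beta^k$ and $X\ge\gamma$, so $\mathcal O(\log n)$ steps always suffice. ∎

## VII. Evaluation for Balanced Groups

### A. An Explicit Formula

For symmetric parameters, the optimization in (4) reduces to two variables.

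**Proposition 1.** Let $\phi=1/2$, $K_R=K_B=K>1$, $r\in(0,1)$, and $\kappa=K^{s/2}$. Then

$$\Lambda(r)=1+\tfrac12\max_{a,b\in[0,1]}\psi(a,b),\qquad\psi(a,b)=\kappa a^rb^s+\kappa^{-1}a^sb^r-a-b.$$

*Proof.* Multiplying $M_r(\theta)_{ij}$ by $\kappa^{t_i-t_j}$ gives the similar matrix

$$\tilde M_{ij}=\tfrac12\theta_{ij}^r\theta_{ji}^s\kappa^{\epsilon_{ij}},\qquad\epsilon_{ij}=-\epsilon_{ji}\in\{0,\pm1\}.$$

Row $i$ has one entry with $\epsilon_{ij}=1$ and one with $\epsilon_{ij}=-1$, and they lie in different groups. Call their $\theta$-values $a_i$ and $b_i$. If $a_i=a$ and $b_i=b$ for all $i$, then every row sums to $1+\psi(a,b)/2$. This proves the lower bound.

For the upper bound, let $(a,b)$ maximize $\psi$. Both coordinates are positive, because $\psi(1,1)>0$ and $\psi\le0$ on the axes. Put

$$v_{ij}=\bigl(\kappa(a/b)^{-s}\bigr)^{\epsilon_{ij}},\qquad u_{ij}=\bigl(\kappa(a/b)^{r}\bigr)^{\epsilon_{ij}},$$

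so that $v_{ij}^ru_{ij}^s=\kappa^{\epsilon_{ij}}$. Write the left Perron vector of $\tilde M$ as $(x_i^r)$ with $\sum_ix_i=1$. The weighted AM–GM inequality gives

$$\rho(\tilde M)=\sum_{i,j}\tilde M_{ij}x_i^rx_j^s\le\tfrac12\sum_ix_i\sum_j\theta_{ij}(rv_{ij}+su_{ji}).$$

The inner sum equals $2+(a_i,b_i)\cdot\nabla\psi(a,b)$. By first-order optimality it is at most $2+(a,b)\cdot\nabla\psi(a,b)$. By homogeneity, this equals $2+\psi(a,b)$. ∎

The concave function $\psi$ is maximized at $(1,1)$ exactly when $1/\kappa\le r/s\le\kappa$. In that case $\Lambda(r)=(\kappa+\kappa^{-1})/2$. Let $\zeta=(1-\sqrt{1-\beta^2})/\beta$, so that $\beta(\zeta+\zeta^{-1})/2=1$. Then

$$\tau=1-\frac{2\log(1/\zeta)}{\log K}\qquad\text{for }\ \zeta^{-2(1+\zeta)}\le K\le\zeta^{-2(1+1/\zeta)}. \tag{15}$$

Moreover, $\lambda_0=(1+\sqrt K)/2$, so the threshold lies at $K=\bigl((1+\gamma)/(1-\gamma)\bigr)^2$.

For $\gamma=0.15$, formula (15) covers $6.2\le K\le26.4$. Table II lists several values. Its last column is the bound $1-\log(1/\beta)/\log\lambda_0$, obtained by interpolating between (8) and conservation of mass. In these examples, that simpler argument substantially overestimates the exponent above the threshold.

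**Table II. Worst-case exponents for $\phi=1/2$ and $\gamma=0.15$.**

| Same-group share of each node | $K$ | Exact $\tau$ | Interpolation bound |
|---|---|---|---|
| 42.5% to 57.5% | 1.83 (threshold) | 0 | 0 |
| 25% to 75% | 9 | 0.467 | 0.766 |
| 20% to 80% | 16 | 0.578 | 0.823 |
| 1/6 to 5/6 | 25 | 0.636 | 0.852 |

### B. A Cubic Example

Polynomial amplification already occurs at degree three. Take a complete binary tree of height $Z$, and color it so that its layers of edges alternate between same-group and cross-group. Lemma 2, with $\phi=1/2$, $k_g=2$ and $D=3$, completes it to a cubic graph on $\Theta(2^Z)$ nodes.

At an internal node other than the root, the parent is the only neighbor in the parent's group. The walk therefore moves up or down with probability $1/2$ each.

Let $F_j$ be the probability of reaching the root from height $j$ before teleporting or visiting a leaf. Then $F_j=\beta(F_{j-1}+F_{j+1})/2$, with $F_0=0$ and $F_Z=1$. Solving gives $F_1=(\zeta^{-1}-\zeta)/(\zeta^{-Z}-\zeta^Z)$. By (1),

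$$X(\mathrm{root})\ge\gamma\,2^{Z-1}F_1=\Omega\bigl((2\zeta)^Z\bigr).$$

For $\gamma=0.15$ this is $\Omega(n^{0.155})$. Ordinary PageRank and the mean-field estimate both assign this node the normalized score $1$.

## VIII. Conclusion

With target shares equal to population shares, the two locally fair rankings behave differently on undirected networks. LFPR$_U$ keeps the degree bound of PageRank up to the factor $1/\gamma$. On the class $\mathcal G$, LFPR$_N$ keeps it up to a constant when $J<1$, and exceeds it by the factor $n^{\tau+o(1)}$ in the worst case when $J>1$. The same quantities determine the heaviest score tail and the order of the number of refinement steps. These are worst-case statements, and we have not measured how closely real networks approach the extremal mixing patterns.
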